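\documentclass[a4paper,11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\Rr}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Replication-free emulation of stochastic simulators at the optimal rate in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalized lambda model emulates a stochastic simulator by expanding the location, log-scale and shape of the response distribution in polynomials of the inputs. Zhu and Sudret proposed to fit it from one run per design point. They proved consistency of the global likelihood maximizer over a compact set of coefficients, and observed that replications need not improve accuracy. In this paper, we prove that single runs suffice for a correctly specified model, both statistically and computationally. For $d$ basis functions and $N$ runs, with $N$ above a fixed polynomial in $d$, we give a polynomial-time algorithm whose normalized Wasserstein error, capped at one, is $O(\sqrt{d/N})$. The input distribution and the location and scale coefficients are arbitrary. The error bound, the threshold on $N$ and the number of operations do not depend on the signal-to-noise ratio or on the range of the variance. No sequential design with replications has a better minimax rate. With unlimited computation, single runs attain this rate up to a logarithmic factor at every budget. The upper bounds hold for general location--scale--shape families, including Gaussian regression with log-linear variance.
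\end{abstract}

\section{Introduction}

A stochastic simulator returns a random response $Y(x)$ for each input $x$. An emulator should predict the distribution of $Y(x)$ from a limited number of runs. One way to learn this distribution is to use \emph{replications}, that is, repeated runs at the same input. How much of the budget they deserve is a recurring question in the field \cite{ANS,Binois,Review}.

Zhu and Sudret \cite{ZS} argued that one can dispense with replications. Their \emph{generalized lambda model} (GLaM) describes $Y(x)$ by a generalized lambda distribution (GLD) whose parameters are polynomial chaos expansions (PCEs). They maximize the likelihood from a starting point given by feasible generalized least-squares (FGLS). They measure the error by the Wasserstein distance divided by the \emph{local} standard deviation. Their theorem gives consistency of a global maximizer over a compact set. It leaves open how many runs are needed, and whether an accurate fit can be computed, since the likelihood is not concave.

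The role of replications is clearest when the variance ranges over many orders of magnitude. The error measure then requires a very accurate location wherever the noise is small. This calls for weights, and hence for an estimate of the scale. The difference of two replications reveals the order of magnitude of the scale, whatever the location is. A residual from a single run reveals it only if the location is already accurate at that input. The question is whether this circular dependence can always be resolved.

Three lines of earlier work are close to this question. The first is \emph{variance function estimation}. Its classical theory is asymptotic at fixed coefficients \cite{Harvey,DC}. Finite-sample results are available for log-linear variances under design conditions \cite{SK}, and for Gaussian inputs when the standard deviation is the modulus of a linear function \cite{Baby}. The second is \emph{regression with unknown variances}. Its recent guarantees concern the location, and involve the average variance \cite{BM} or the number of low-variance observations \cite{CS}. The third is \emph{iterative fitting of nonlinear models}, which is standard for location--scale--shape regression \cite{GAMLSS,Mayr}. Polynomial-time guarantees for general input distributions are known for a single index with a monotone link, and depend on a bound for the coefficients \cite{KKKS,GGKS}. General boosting guarantees assume a weak learning condition \cite{GH}.

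In the present paper, we give a polynomial-time, replication-free method that attains the minimax rate uniformly over all input distributions and all location and scale coefficients. To our knowledge, this is new even for Gaussian noise with log-linear variance.

Sections~\ref{sec:gld} and~\ref{sec:pce} collect the facts needed about GLDs and PCEs. Section~\ref{sec:glam} states the main theorem and describes the fitting procedure. Section~\ref{sec:rep} compares designs with and without replications, and Section~\ref{sec:concl} discusses limitations. All proofs are in the appendix.

\section{Generalized lambda distributions}\label{sec:gld}

\subsection{Formulation}

We consider distributions $P_\theta$ with quantile function
\[
Q(u;\theta)=\mu+\sigma S(u;\kappa),\qquad \sigma=e^s,\qquad
\theta=(\mu,s,\kappa)\in\Theta=\Rr^2\times\cK,
\]
where $\cK\subset\Rr^k$ is a compact box of shapes. The GLD of \cite{FKML} corresponds to $\mu=\lambda_1$, $\sigma=1/\lambda_2$, $\kappa=(\lambda_3,\lambda_4)$ and
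\[
S(u;\kappa)=\frac{u^{\lambda_3}-1}{\lambda_3}-\frac{(1-u)^{\lambda_4}-1}{\lambda_4},
\]
extended by continuity when a shape parameter is zero.

\subsection{Properties}

We call the family \emph{admissible} if the following conditions hold.
\begin{enumerate}
\item[(i)] For some $p\in(2,3]$, the map $\kappa\mapsto S(\cdot;\kappa)$ is $C^1$ from a neighborhood of $\cK$ into $L^p(0,1)$. The laws with these quantile functions have uniformly bounded densities.
\item[(ii)] The map $\theta\mapsto Q(\cdot;\theta)$ is injective on $\Theta$, and its differential is injective at every point.
\end{enumerate}
The normal family is admissible with $k=0$.

\begin{lemma}\label{lem:gld}
The GLD is admissible for every compact box $\cK\subset(-1/2,2)^2$.
\end{lemma}

The lower limit is the condition for a finite variance. At the upper limit, the shapes $(1,1)$ and $(2,2)$ both give uniform laws \cite{ZS}.

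We fix an admissible family. The letters $c,C$ denote positive constants that depend only on this family and may change between occurrences. All polynomial bounds also depend only on the family. Define
\[
\varrho(\theta',\theta)=|\mu'-\mu|/\sigma+|s'-s|+|\kappa'-\kappa|,
\qquad \bar\varrho=\min\{1,\varrho\}.
\]
Up to constant factors, $\bar\varrho$ is symmetric and satisfies the triangle inequality. The Wasserstein distance $W_2$ is the $L^2$ distance between quantile functions, so (i) gives
\begin{equation}\label{eq:W}
\min\bigl\{1,W_2(P_{\theta'},P_\theta)/\mathrm{sd}(P_\theta)\bigr\}\le C\bar\varrho(\theta',\theta).
\end{equation}

\section{Polynomial chaos expansions}\label{sec:pce}

Let $\psi(x)\in\Rr^d$ list the basis functions of a truncated PCE, with $\psi_1=1$, and let $V$ be their span. If the parameters have different truncation sets, we take their union. Orthogonality plays no role below, and any measurable basis functions may be used.

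We recall the leave-one-out formula for least-squares. Given $v_0,\dots,v_n\in\Rr^{d'}$, let $H$ be the orthogonal projector onto the column space of the matrix with rows $v_i^T$, and put $h_j=H_{jj}$. If $h_j<1$, then
\begin{equation}\label{eq:loo}
v_j=\sum_{i\ne j}c_{ji}v_i,\qquad c_{ji}=\frac{H_{ji}}{1-h_j},\qquad
\sum_{i\ne j}c_{ji}^2=\frac{h_j}{1-h_j}.
\end{equation}
The least-squares prediction at $v_j$ from responses $(y_i)_{i\ne j}$ is then $\sum_{i\ne j}c_{ji}y_i$. We call $\{\sum_{i=1}^n c_iv_i:|c|\le1\}$ the \emph{ellipsoid} of $v_1,\dots,v_n$.

\begin{lemma}\label{lem:ls}
Let $(X_i,y_i)$, $0\le i\le n$, be independent and identically distributed, and let $v_i=v(X_i)\in\Rr^{d'}$. Let $\cE$ and $\hat w$ be the ellipsoid and the minimum-norm least-squares solution for the indices $1,\dots,n$. For every $w\in\Rr^{d'}$, the following hold.
\begin{enumerate}
\item[(i)] $\Pp(v_0\notin\cE)\le 2d'/n$.
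\item[(ii)] Every $v\in\cE$ satisfies $|w\cdot v|\le\sqrt n\max_{i\ge1}|w\cdot v_i|$ and $|(\hat w-w)\cdot v|\le\sqrt n\max_{i\ge1}|y_i-w\cdot v_i|$.
\item[(iii)] If $\mathrm{Var}(y_0\mid X_0)\le S_0$, then
\[
\E\min\{1,((\hat w-w)\cdot v_0)^2\}\le 9\,\E\bigl(\E[y_0\mid X_0]-w\cdot v_0\bigr)^2+2(1+S_0)d'/n.
\]
\end{enumerate}
\end{lemma}

This is an exchangeability argument in the style of \cite{FW}. The ellipsoid defines a level set of the empirical Christoffel function \cite{LP}.

\section{Generalized lambda models}\label{sec:glam}

\subsection{Introduction}

The input $X$ has an arbitrary, unknown law $P_X$. We assume that
\begin{equation}\label{eq:model}
Y\mid X=x\ \sim\ P_{\theta(x)},\qquad \theta(x)=(\mu(x),s(x),\kappa(x))\in\Theta,
\end{equation}
where every component of $\theta(\cdot)$ belongs to $V$. No bound is imposed on $\mu$ or $s$. A \emph{single run} is an independent copy of $(X,Y)$. We write $Y=\mu(X)+\sigma(X)Z$.

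The error of an emulator $x\mapsto\hat P_x$ is
\begin{equation}\label{eq:err}
\varepsilon=\int\min\Bigl\{1,\frac{W_2(\hat P_x,P_{\theta(x)})}{\mathrm{sd}(P_{\theta(x)})}\Bigr\}\,dP_X(x).
\end{equation}
This is the measure of \cite{ZS} with the integrand capped at one. No uniform bound is possible without a cap. Indeed, let $\psi=(1,x)$, and let $X\in\{0,1\}$ equal $1$ with probability $N^{-2}$. Then $N$ runs usually say nothing about $\mu(1)$, which is arbitrary.

\subsection{Estimation of the model parameters}

We count operations on real numbers. Unit cost is assigned to arithmetic, comparisons, $\exp$, $\log$, and evaluations of a basis function. It is also assigned to a fixed list of continuous functions that depend only on the family: the one-dimensional integrals in \eqref{eq:exp} below, their roots, and their first derivatives. As in \cite{ZS}, fitted shapes are thresholded, here to $\cK$.

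\begin{theorem}\label{thm:main}
For every admissible family there are constants $C,\beta$ and a randomized algorithm with the following property. Let $P_X$, the basis $\psi$ and the coefficients in \eqref{eq:model} be arbitrary. Let $\alpha\in(0,1/2)$ and $N\ge(2d/\alpha)^\beta$. From $N$ single runs, and in at most $N^\beta$ operations, the algorithm returns expansions in $V$ for all parameters such that, with probability at least $1-\alpha$,
\[
\varepsilon\le C\sqrt{\frac{d}{\alpha N}}.
\]
\end{theorem}

By Lemma~\ref{lem:gld}, the theorem covers GLDs with heavy tails, with bounded support, and with a density that jumps at an endpoint.

\subsection{Fitting procedure}

The algorithm has three stages. The first finds a region on which the log-scale is known up to an additive error polynomial in $d$. The second turns this coarse information into an accurate fit. The third covers the input space with such regions and refines the result. All sets and functions returned can be evaluated at a new input in polynomial time.

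\subsubsection{Synthetic replications}

By \eqref{eq:loo}, a linear combination of $d$ other runs can have exactly the same location $\mu(X)$ as a given run. This is the idea behind pseudo-residuals \cite{Gasser}. The combination may be far noisier than the run itself, so we must recognize when it is not.

Let $\rho$ measure the noise of the combination. A response whose noise is much larger than $\rho$ is easy to detect. For the other responses, the quantity
\begin{equation}\label{eq:bil}
(s(X)-\log\rho)\,(Y-\mu(X))/\rho
\end{equation}
is moderate, because its second factor is small whenever its first factor is large. It is also linear in the tensor product of the unknown coefficient vectors. As in generalized principal component analysis \cite{GPCA}, such a relation can be detected by linear algebra.

\begin{algo}[Coarse fit, with parameters $n,K$]\label{alg:1}\leavevmode
\begin{enumerate}
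\item A \emph{block} consists of a run $(X,Y)$ and two groups of $d$ further runs. For each group, apply \eqref{eq:loo} to $\psi(X),\psi(X_1),\dots,\psi(X_d)$ and, if $h_0<1$, form $\sum_i c_{0i}Y_i$. Call the results $Y'$ and $Y''$. The block is \emph{usable} if both exist and $\rho=|Y'-Y''|>0$.
\item A usable block has \emph{type 1} if $|Y-Y'|>2K^2\rho$, and \emph{type 2} otherwise. For type 2, put
\[
v=\rho^{-1}(\log\rho,\psi(X))\otimes(Y,\psi(X)),\qquad
\dot v=(\log\rho,\psi(X))\otimes(1,0).
\]
Put $v=0$ for all other blocks. Let $\cE$ be the ellipsoid of the vectors $v$ of $n$ blocks.
\item Draw $n$ new blocks. \emph{Accept} those of type 1, with label $\log|Y-Y'|$. Also accept those of type 2 with $\dot v\in2K^2\cE$, with label $\log\rho$. Regress the accepted labels on $\psi(X)$ to obtain $s_0\in V$. Let $\cR_1$ be the set of $x$ for which $\psi(x)$ lies in the ellipsoid of this regression.
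\item Draw $n$ new runs. Using those in $\cR_1$, regress $e^{-s_0(X)}Y$ on $e^{-s_0(X)}\psi(X)$ to obtain $\mu_0\in V$. Let $\cR$ be the set of $x\in\cR_1$ for which $e^{-s_0(x)}\psi(x)$ lies in the ellipsoid of this regression.
\end{enumerate}
\end{algo}

\begin{proposition}\label{prop:1}
There are known values of $n,K$ and $B\ge1$, polynomial in $d$ and $1/\alpha$, such that with probability at least $1-\alpha$ we have $P_X(\cR)\ge1/(8(d+1)^2)$ and, on $\cR$,
\begin{equation}\label{eq:coarse}
|s-s_0|\le B,\qquad |\mu-\mu_0|\le e^{s_0+B}.
\end{equation}
\end{proposition}

\subsubsection{Scale-free expectile regression}

The bounds \eqref{eq:coarse} still allow the scale to be wrong by a factor $e^B$. We remove this factor at a cost polynomial in $B$. For $\tau\in(0,1)$, put $\varphi_\tau(z)=|\tau-\one_{z<0}|\,z$. The \emph{expectile} $m_\tau(\theta)$ \cite{NP} is the root in $a$ of
\begin{equation}\label{eq:exp}
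F_\tau(\theta,a)=\int_0^1\varphi_\tau(Q(u;\theta)-a)\,du.
\end{equation}

\begin{lemma}\label{lem:exp}
There are levels $\tau_1=1/2,\tau_2=3/4,\dots,\tau_r$ such that $m=(m_{\tau_j})_{j\le r}$ is $C^1$, has an injective differential, and has a Lipschitz inverse on each bounded subset of $\Theta$. For $\eta\le c$, any vector within $\eta\sigma$ of $m(\theta)$ yields, in $O(\eta^{-k})$ operations, a parameter $\hat\theta$ with $\varrho(\hat\theta,\theta)\le C\eta$.
\end{lemma}

Write $\varphi_j=\varphi_{\tau_j}$. For $z\in\Rr^r$ and $\nu\ge2$, define
\[
L(z)=\sum_{j=1}^r z_j\varphi_j(z_j),\qquad \chi(l)=\nu\log(1+l/\nu).
\]
We maintain expectiles $\hat m(x)\in\Rr^r$ and a working log-scale $w(x)$. The loss of a run is $w+\chi(L(z))$, where $z_j=e^{-w}(Y-\hat m_j)$. Its negative gradient in standardized units has components
\[
h_0=\frac{2L(z)}{1+L(z)/\nu}-1,\qquad h_j=\frac{2\varphi_j(z_j)}{1+L(z)/\nu}\quad(1\le j\le r).
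\]
Let $a(x)\in\Rr^r$ have components $a_j=e^{-w}(\hat m_j-\hat m_1)$. Since $z_1-z_j=a_j$, there is a constant $a_*$ such that $L(z)\ge2$ whenever $|a|>a_*$.

Partition $\{a:a_1=0,\ |a|\le a_*\}$ into $O(\zeta^{-r})$ cells of diameter at most $\zeta$, and regard $\{|a|>a_*\}$ as one more cell. Let $\Xi(x)$ consist of the cell indicators of $a(x)$ and the entries of
\[
\one_{|a|\le a_*}\,\bigl(e^{-w}\psi,\ e^{-w}\hat m_1,\ \psi,\ w,\ a\bigr)^{\otimes D}.
\]
The degree $D$ comes from Lemma~\ref{lem:cert} and depends only on the family.

\begin{algo}[Accurate fit, with parameters $\zeta,n,\nu,T$]\label{alg:2}\leavevmode
\begin{enumerate}
\item Set $\hat m_j=\mu_0$ for all $j$, $w=s_0+B$ and $\gamma=(\nu^3T)^{-1/2}$. Repeat steps 2 and 3 for $T$ rounds.
\item Draw $n$ inputs. If $\Xi(x)$ lies in the ellipsoid of the $\Xi(X_i)$, let $u(x)\in\Rr^n$ be the minimum-norm solution of $\Xi(x)=\sum_i u_i\Xi(X_i)$. Otherwise let $u(x)=0$.
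\item Draw a run $(X,Y)$ and put $g(x)=\gamma\ip{u(X)}{u(x)}\,h(X,Y)$. Replace $\hat m_j$ by $\hat m_j+e^wg_j$, and then $w$ by $w+g_0$.
\item Take $\hat m$ from the start of a uniformly chosen round. Convert it pointwise to $\hat\theta$ by Lemma~\ref{lem:exp}.
\end{enumerate}
\end{algo}

\begin{proposition}\label{prop:2}
Suppose that \eqref{eq:coarse} holds $P_X$-almost everywhere, and let $\eta\in(0,1/2)$. Algorithm~\ref{alg:2} can be tuned to use a number of runs and operations polynomial in $d,B,1/\eta,1/\alpha$ so that, with probability at least $1-\alpha$,
\[
P_X\{x:\varrho(\hat\theta(x),\theta(x))>\eta\}\le\eta.
\]
\end{proposition}

The iteration is a functional gradient method \cite{Friedman} with the random stopping rule of \cite{GL}. The main work is to prove a weak learning condition, in the spirit of \cite{GH}, with one fixed degree over all locations and scales.

\subsubsection{Covering and refinement}

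Regressing $\hat\theta$ on a small sample gives a fit that is accurate at \emph{every} point of a known region. We remove this region and start again on the remaining inputs. This use of predictors that may abstain follows \cite{RS}, and a similar covering appears in \cite{DKT}. Once almost all the probability is covered, $O(\log N)$ weighted least-squares steps give the optimal rate. Appendix~\ref{app:main} contains the details.

\section{Effect of replications}\label{sec:rep}

The next result shows that Theorem~\ref{thm:main} has the optimal rate. It also covers small budgets, at the price of an exhaustive search.

\begin{theorem}\label{thm:rep}
Let $N\ge\max\{2,d\}$.
\begin{enumerate}
\item[(i)] Consider the GLD with $(0,0)\in\cK$. There are an input law and a polynomial basis of size $d$ with the following property. For every procedure that makes $N$ runs in the support of $P_X$, chosen sequentially and with any replications, some GLaM gives $\varepsilon\ge c\sqrt{d/N}$ with probability at least $1/4$. This holds even if the scale and shape are known.
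\item[(ii)] For every admissible family, some estimator based on $N$ single runs satisfies $\E\varepsilon\le C\sqrt{d\log N/N}$ for all input laws, bases and coefficients.
\end{enumerate}
\end{theorem}

Thus, for these GLaMs, replications and sequential design together improve the worst-case error by at most a factor $O(\sqrt{\log N})$. Above a polynomial budget they gain at most a constant factor, even if the replication-free method must run in polynomial time. These are minimax statements, and they do not rule out larger gains for a particular simulator.

\section{Conclusions}\label{sec:concl}

Generalized lambda models can be fitted from single runs at the minimax rate and in polynomial time. No assumption on the input distribution or on the size of the location and scale coefficients is needed. This gives a finite-sample justification of the replication-free approach of \cite{ZS}, for a different fitting procedure.

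The result is theoretical. The exponent $\beta$ comes from a compactness argument and may be large, and we have not tested the algorithm numerically. The operation count assumes exact real arithmetic. Like the consistency theorem of \cite{ZS}, our theorems assume a correctly specified model. It remains open whether polynomial time is possible with $N$ nearly linear in $d$, and whether the guarantee extends to simulators that a GLaM only approximates.

\appendix
\section{Appendix}

In intermediate results it suffices to bound the failure probability by $C\alpha$, since $\alpha$ can be rescaled. We often combine Lemma~\ref{lem:ls}(i) with Markov's inequality: with probability at least $1-\alpha$, an ellipsoid misses a set of probability at most $2d'/(\alpha n)$.

\subsection{Auxiliary results}

\begin{proof}[Proof of Lemma~\ref{lem:gld}]
The $j$th derivative of $(u^\lambda-1)/\lambda$ in $\lambda$ is bounded by $|\log u|^{j+1}\max\{1,u^\lambda\}$. This gives the required smoothness for $p$ close to $2$. Moreover, $\partial_uS=u^{\lambda_3-1}+(1-u)^{\lambda_4-1}\ge1$, so the densities are bounded by one.

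If $Q(\cdot;\theta)=Q(\cdot;\theta')$, then $\sigma u^{\lambda_3-1}-\sigma'u^{\lambda_3'-1}$ extends analytically across $0$. Both exponents are below $1$, so $\lambda_3=\lambda_3'$. Similarly $\lambda_4=\lambda_4'$, and then $\theta=\theta'$.

If the derivative of $Q$ in a direction $\dot\theta$ vanishes, then $u^{\lambda_3-1}(\dot s+\dot\lambda_3\log u)$ extends analytically across $0$. Hence $\dot\lambda_3=0$. Similarly $\dot\lambda_4=0$, and then $\dot s=\dot\mu=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ls}]
Since $\sum_jh_j\le d'$, at most $2d'$ indices have $h_j>1/2$. For any other index, \eqref{eq:loo} places $v_j$ in the ellipsoid of the remaining vectors. Exchangeability gives (i). Part (ii) follows from the Cauchy--Schwarz inequality, because $((\hat w-w)\cdot v_i)_{i\ge1}$ is an orthogonal projection of $(y_i-w\cdot v_i)_{i\ge1}$.

For (iii), condition on the inputs and put $b_i=\E[y_i\mid X_i]-w\cdot v_i$. If $h_j\le1/2$, the leave-one-out error $\sum_{i\ne j}c_{ji}(y_i-w\cdot v_i)$ has variance at most $2S_0h_j$. Its mean is at most $2|(Hb)_j|+|b_j|$ in absolute value, so the squared means sum to at most $9|b|^2$. The remaining indices contribute at most $2d'$ to the capped loss. Averaging over $j$ proves the claim.
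\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
The function $F_\tau$ is $C^1$, because $\varphi_\tau$ is Lipschitz and smooth away from zero and $P_\theta$ has no atoms. Also,
\begin{equation}\label{eq:slope}
-1\le\partial_aF_\tau\le-\min\{\tau,1-\tau\}.
\end{equation}
Hence $m_\tau$ is $C^1$. It satisfies $m_\tau(\theta)=\mu+\sigma m_\tau(0,0,\kappa)$. As $\tau$ increases, $m_\tau$ increases strictly through the interior of the convex hull of the support.

The defining equation can be written as $(1-2\tau)\E(m_\tau-Y)_+=\tau(m_{1/2}-m_\tau)$, so the expectiles determine the law. Suppose next that all expectiles have derivative zero in some direction, and let $\dot Q$ be the derivative of $Q$ in that direction. Then
\[
\tau\int_0^1\dot Q\,du+(1-2\tau)\int_{Q<m_\tau}\dot Q\,du=0\quad\text{for all }\tau.
\]
It follows that $\int_0^u\dot Q=0$ for every $u$. By admissibility, the direction is zero.

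The ratios $g_\tau(\kappa)=(m_\tau-m_{1/2})/(m_{3/4}-m_{1/2})$ do not depend on $(\mu,s)$. By the preceding paragraph, they separate the points and the tangent vectors of $\cK$. The triples $(\kappa,\kappa',e)$ with $|e|=1$ and $\kappa'-\kappa=|\kappa'-\kappa|e$ form a compact set. At each triple, one of the continuous functions $\int_0^1Dg_\tau(\kappa+y(\kappa'-\kappa))e\,dy$ is nonzero. Finitely many levels therefore give a map $g$ with injective differential and $|g(\kappa)-g(\kappa')|\ge c|\kappa-\kappa'|$.

We recover $\theta$ from $m(\theta)$ by reading $\kappa$ from the ratios, and then solving the first two coordinates for $\mu$ and $\sigma$. This proves the assertions on $m$. An error of $\eta\sigma$ changes the ratios by $O(\eta)$. Choosing the best $\hat\kappa$ in an $\eta$-net of $\cK$ then proves the last assertion. If the first two coordinates are not increasing, we return an arbitrary parameter.
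\end{proof}

\subsection{The coarse fit}

\begin{proof}[Proof of Proposition~\ref{prop:1}]
Put $\pi=(d+1)^{-2}$, $n=\lceil32(d+1)^4/\alpha\rceil$ and $K=Cdn/\alpha$ with $C$ large. We represent discarded observations by zero vectors. With probability at least $1-3\alpha$, each of the three ellipsoids then misses probability at most $\pi/16$.

\emph{Size of the synthetic noise.} Consider one group together with $X_0=X$, and write $\sigma_i=\sigma(X_i)$. The matrix $I-H$ is a nonzero projector, so $H_{0i}^2\le(1-h_0)(1-h_i)$ for $i\ne0$. With probability at least $1/(d+1)$, the index $0$ maximizes $\sigma_i^2(1-h_i)$. In that case $h_0<1$ and $|c_{0i}|\sigma_i\le\sigma_0$ for every $i$.

Let $\varsigma$ be the maximum of $|c_{0i}|\sigma_i$ over both groups. It is positive because $\sum_ic_{0i}=1$. The groups are independent given $X$, so Jensen's inequality yields
\begin{equation}\label{eq:syn}
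\Pp(\text{the block is usable and }\varsigma\le\sigma)\ge\pi.
\end{equation}
Here and below, $\mu,s,\sigma$ are evaluated at $X$. Call a usable block \emph{typical} if
\[
|Y-\mu|\le K\sigma,\quad |Y'-\mu|+|Y''-\mu|\le K\varsigma,\quad
|Y-Y'|\ge\sigma/K,\quad \rho\ge\varsigma/K.
\]
Given the inputs, the standardized responses are independent, with bounded moments and densities. Thus a block is usable but not typical with probability at most $Cd/K$. We may assume that all usable blocks drawn are typical.

\emph{Accepted labels are accurate.} For type 1, we have $|Y'-\mu|\le K^2\rho<|Y-Y'|/2$. Hence $\sigma/K\le|Y-Y'|\le2K\sigma$, and the label is within $\log(2K)$ of $s$.

For type 2, put $t=s-\log\rho$. Since $\sigma\le K|Y-Y'|\le2K^3\rho$, the absolute value of \eqref{eq:bil} is at most $K|t|e^t\le CK^5$. Let $c_s,c_\mu$ be the true coefficient vectors, and put $w_*=(-1,c_s)\otimes(1,-c_\mu)$. Then $w_*\cdot v$ equals \eqref{eq:bil}, and $w_*\cdot\dot v=t$. By Lemma~\ref{lem:ls}(ii), the condition $\dot v\in2K^2\cE$ implies $|t|\le CK^7\sqrt n$. Every accepted label therefore has error at most $CK^7\sqrt n$. The same lemma gives $|s_0-s|\le B_1:=CK^7n$ on $\cR_1$.

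\emph{Enough blocks are accepted.} Fix $\cE$ and consider a new block. For the analysis only, let $\tilde Y$ be an independent replication at its input $X$. Replacing $Y$ by $\tilde Y$ gives a block with the same law, whose vector we call $\tilde v$.

On the event in \eqref{eq:syn}, except with probability $Cd/K\le\pi/4$, we have $\rho\le K\sigma\le K^2|Y-\tilde Y|$. If both blocks have type 2 and $v,\tilde v\in\cE$, then
\[
\frac{Y-\tilde Y}{\rho}\,\dot v=v-\tilde v\in2\cE,
\]
so the block is accepted. Blocks of type 1 are always accepted. Consequently,
\[
\pi\le\pi/4+2\pi/16+2\,\Pp(\text{accepted}\mid\cE).
\]
The acceptance probability is thus at least $\pi/4$. Passing to $\cR_1$ and then to $\cR$ loses at most $\pi/16$ each time, so $P_X(\cR)\ge\pi/8$.

\emph{The location.} With probability at least $1-\alpha$, all standardized responses in step 4 are at most $K$ in absolute value. Lemma~\ref{lem:ls}(ii) then gives $|\mu_0-\mu|\le K\sqrt n\,e^{s_0+B_1}$ on $\cR$. Take $B=B_1+\log(K\sqrt n)$.
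\end{proof}

\subsection{A descent direction of fixed degree}

In this subsection and the next, we use standardized units. The true parameter becomes
\[
\vartheta=(\delta,t,\kappa),\qquad \delta=e^{-w}(\mu-\hat m_1),\qquad t=s-w,
\]
and $z_j=\delta+e^tZ-a_j$ with $a_1=0$. Define $G(\vartheta,a)\in\Rr^{r+1}$ by
\[
G_0=2\E L(z)-1,\qquad G_j=2\E\varphi_j(z_j).
\]
This is the mean of $h$ in the limit $\nu=\infty$. It is a $C^1$ function, and \eqref{eq:slope} gives
\begin{equation}\label{eq:Gm}
|m(\vartheta)-a|\le C|G(\vartheta,a)|.
\end{equation}

\begin{lemma}\label{lem:cert}
There are a polynomial map $\Pi(\vartheta,a)$ of some degree $D\ge1$, a Lipschitz map $b(a)$ and a constant $t_*$ such that, for all $\vartheta\in\Theta$ and $|a|\le a_*$,
\[
\ip{\Pi(\vartheta,a)-b(a)}{G(\vartheta,a)}\ge\tfrac12\min\{|G|,|G|^2\}.
\]
Moreover, $\Pi_0(\vartheta,a)\ge\sup|b|$ whenever $t\ge t_*$.
\end{lemma}

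\begin{proof}
\emph{Large errors.} Define a polynomial direction $\xi$ by
\[
\xi_0=t+\delta^2,\qquad \xi_j=t(a_j-\delta).
\]
The terms containing $t$ dilate the current fit about the true location. The term $\delta^2$ widens the fit when its location is poor. Since $z_j+a_j-\delta=e^tZ$,
\[
\ip{\xi}{G}=t(\Gamma-1)+\delta^2G_0,\qquad
\Gamma=2e^t\sum_j\E[Z\varphi_j(\delta-a_j+e^tZ)].
\]
The functions $\varphi_j$ are Lipschitz and positively homogeneous, and the variance of $Z$ is bounded below. Hence
\begin{gather*}
ce^{2t}-Ce^t(1+|\delta|)\le\Gamma\le Ce^{2t}+Ce^t(1+|\delta|),\\
G_0\ge c(\delta^2+e^{2t})-1,\qquad |G|\le C(1+\delta^2+e^{2t}).
\end{gather*}
For $t\le0$, this gives $t(\Gamma-1)\ge|t|-C(1+|\delta|)$. For $t>0$, it gives $t(\Gamma-1)\ge cte^{2t}-Ct(1+\delta^2)$. In the latter case, the term $c\delta^2e^{2t}$ from $\delta^2G_0$ absorbs $Ct\delta^2$ up to a multiple of $\delta^2$. In both cases,
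\[
\ip{\xi}{G}\ge c\bigl(|t|(1+e^{2t})+\delta^4\bigr)-C.
\]
Put $\ell=(\delta^2+t^2)^{1/2}$. We can therefore fix $R\ge1$ such that
\begin{equation}\label{eq:far}
\ip{\xi}{G}\ge|G|\qquad\text{whenever }\ell\ge R/2.
\end{equation}

\emph{Bounded errors.} Let $\Theta_R=\{\vartheta\in\Theta:\ell\le2R\}$, a compact convex set. By Lemma~\ref{lem:exp}, the inverse of $m$ on $\Theta_R$ is Lipschitz. Extend it coordinatewise and project onto $\Theta_R$. This gives a Lipschitz map $\iota:\Rr^r\to\Theta_R$ with $\iota(m(\vartheta))=\vartheta$ on $\Theta_R$. By \eqref{eq:Gm}, there is a constant $C_1$ such that
\[
|\vartheta-\iota(a)|\le C_1|G(\vartheta,a)|\qquad(\vartheta\in\Theta_R).
\]

Let $\omega(\ell)\in[0,1]$ be a Lipschitz cutoff, equal to one for $\ell\le R/2$ and to zero for $\ell\ge3R/4$. For a polynomial map $\tilde G$ and an integer $n_0$, put
\[
\Omega=(\ell/R)^{2n_0},\qquad \Pi=\tilde G+\Omega\xi,\qquad E=\tilde G-G+\omega\Omega\xi.
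\]
By the Weierstrass theorem in $C^1$, we can make $\tilde G-G$ and its Lipschitz constant arbitrarily small on $\Theta_R\times\{|a|\le a_*\}$. The same holds for $\omega\Omega\xi$ as $n_0\to\infty$. Choose first $\tilde G$ and then $n_0$ so that, on this set, $|E|\le1$ and $E$ has Lipschitz constant at most $1/(2C_1)$. Take $n_0$ large enough that also $\Omega\ge2+|\tilde G|$ for $\ell\ge2R$.

Set $b(a)=E(\iota(a),a)$. On $\Theta_R$,
\[
\Pi-b=G+\bigl(E(\vartheta,a)-E(\iota(a),a)\bigr)+(1-\omega)\Omega\xi.
\]
The middle term has norm at most $|G|/2$. By \eqref{eq:far}, the last term has a nonnegative inner product with $G$. Thus $\ip{\Pi-b}{G}\ge|G|^2/2$. Outside $\Theta_R$, we have $\ip{\Pi-b}{G}\ge(\Omega-|\tilde G|-1)|G|\ge|G|$. Finally, $\xi_0\ge1$ and hence $\Pi_0\ge2$ when $t\ge t_*:=2R$.
\end{proof}

\subsection{The accurate fit}

\begin{proof}[Proof of Proposition~\ref{prop:2}]
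Take $\zeta=c\eta^3$ with $c$ small. Let $d'$ be the dimension of $\Xi$, and put $n=\lceil2d'/(\alpha\zeta)\rceil$. We choose $\nu$ and $T$ below. The symbol $\E'$ denotes expectation over a new run, with the state of the algorithm fixed.

\emph{The potential.} Put $\Lambda(x)=\E'[\chi(L(z))\mid X=x]$ and $\Phi=\E'[\Lambda-t]$. Thus $\Phi$ is the mean loss after subtracting $s(X)$. Initially $\Phi\le2B+C$, by \eqref{eq:coarse}.

Bounded densities and moments imply that $|\delta+e^tZ|\ge c(|\delta|+e^t)$ with conditional probability at least $1/2$. Hence $\Lambda\ge\frac12\chi(c(\delta^2+e^{2t}))$. Since $\chi(l)\ge2\log(1+l/2)$ and $\chi(l)\ge\frac12\min\{l,\nu\}$, we obtain $\Lambda\ge2t_+-C$ and
\begin{equation}\label{eq:pot}
\E'[|t|+\Lambda]\le4\Phi+C,\qquad \Lambda\ge c\min\{\delta^2+e^{2t},\nu\}.
\end{equation}
These constants do not depend on $\nu$.

\emph{Descent.} As a function of $z$, the vector $h$ is locally Lipschitz and satisfies $|h|+(1+|z|)|Dh|\le C\nu$ almost everywhere. An update replaces $z_j$ by $e^{-g_0}(z_j-g_j)$. If $|g|\le1$, it therefore increases the loss by at most $-\ip{h}{g}+C\nu|g|^2$. In the algorithm $|u|\le1$, so $|g|\le C\gamma\nu\le1$ for $T\ge C$.

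Let $A_l=\E'[hu^T]$ in round $l$, and use the Frobenius norm. Averaging over the run drawn in step 3 gives
\[
\E\Phi_{l+1}\le\E\Phi_l-\gamma\,\E|A_l|^2+C\nu^3\gamma^2.
\]
Recall that $\nu^3\gamma^2=1/T$ and $\Phi\ge-C$. For the randomly chosen round, we get $\E\Phi\le CB$ and $\E|A|^2\le CB\nu^{3/2}T^{-1/2}$.

Let $\mathcal S$ be the set of $x$ for which $\Xi(x)$ lies in that round's ellipsoid. By Markov's inequality, with probability at least $1-3\alpha$,
\begin{equation}\label{eq:good}
\E'[|t|+\Lambda]\le B':=CB/\alpha,\qquad P_X(\mathcal S^c)\le\zeta,\qquad
|A|^2\le\frac{CB\nu^{3/2}}{\alpha\sqrt T}.
\end{equation}
Put $K_1=CB'n/\alpha$ and require $\nu\ge K_1^2$. The $n$ inputs of step 2 are independent of the state. By \eqref{eq:pot}, outside a further event of probability $\alpha$, they all satisfy $|\delta|,|t|\le K_1$. We work on these events.

\emph{A bounded descent direction.} Choose a representative $a^\circ$ in each bounded cell. Define
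\[
q(x)=\begin{cases}\Pi(\vartheta(x),a(x))-b(a^\circ(x)),&|a(x)|\le a_*,\\ (1,0,\dots,0),&|a(x)|>a_*.\end{cases}
\]
Both $q$ and $\delta\one_{|a|\le a_*}$ are linear functions of $\Xi$. On $\mathcal S$, each is therefore the combination, with weights $u_i(x)$, of its values at the $n$ inputs. With $K_2=C\sqrt n\,K_1^D$, this gives
\begin{equation}\label{eq:q}
|q|+|\delta|\one_{|a|\le a_*}\le K_2\ \text{ on }\mathcal S,\qquad
\E'[\one_{\mathcal S}\ip{q}{h}]\le K_2|A|.
\end{equation}
The number $K_2$ does not depend on $\nu$ or $T$. We can thus set $K_3=\max\{e^{t_*},K_2B'/\zeta\}$, and choose $\nu\ge K_3^2$ such that $K_2K_3^p\nu^{1-p/2}\le\zeta$. Finally, choose $T$ so that \eqref{eq:good} gives $K_2|A|\le\zeta$. All these choices are polynomial.

\emph{A small gradient implies accuracy.} Put $\Delta=\min\{1,|G|^2\}$, and split $\mathcal S$ into three parts.

Where $|a|>a_*$, we have $L\ge2$, and so $\ip{q}{h}=h_0\ge1\ge\Delta$.

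Where $|a|\le a_*$ and $e^t\le K_3$, Lemma~\ref{lem:cert} gives
\[
\ip{q}{G}\ge\tfrac12\min\{|G|,|G|^2\}-C\zeta|G|\ge\tfrac14\Delta-C\zeta.
\]
On this part, the $p$th moment of $Z$ also gives
\[
|\E'[h\mid X]-G|\le C\,\E'[(1+L)\min\{1,L/\nu\}\mid X]\le CK_3^p\nu^{1-p/2}.
\]
Hence $\E'[\ip{q}{h}\mid X]\ge\Delta/4-C\zeta$ there.

The remaining part, where $|a|\le a_*$ and $e^t>K_3$, has probability at most $CB'/K_3^2\le C\zeta$ by \eqref{eq:pot}. On it, $q_0\ge0$ by Lemma~\ref{lem:cert}. Also $h_0\ge-1$, and $|h_j|\le C\sqrt{\chi(L)}$ for $j\ge1$. By the Cauchy--Schwarz inequality, this part contributes at least $-CK_2B'/K_3\ge-C\zeta$ to the expectation in \eqref{eq:q}.

Combining the three parts with \eqref{eq:good} and \eqref{eq:q} yields $\E'\Delta\le C\zeta$. For $\eta'<1$, it follows that $|G|\le\eta'$ outside a set of probability $C\zeta/\eta'^2$. Where $|G|\le\eta'$ and $\eta'$ is small, \eqref{eq:Gm} gives
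\[
|m(\vartheta)-a|\le C\eta',\qquad \tfrac14\le\E L\le C(e^{2t}+\eta'^2).
\]
Thus $e^t\ge c$. In the original units, $|\hat m(x)-m(\theta(x))|\le C\eta'\sigma(x)$. Lemma~\ref{lem:exp} completes the proof, on taking $\eta'$ a small multiple of $\eta$ and then the constant in $\zeta$ small enough.
\end{proof}

\subsection{Proof of the main theorem}\label{app:main}

\begin{lemma}\label{lem:region}
Fix $\eta_0\in(0,1/2)$. From a number of runs and operations polynomial in $d$ and $1/\alpha$, one can compute a set $\cR'$ and a function $\tilde\theta$ such that, with probability at least $1-\alpha$,
\[
P_X(\cR')\ge\frac1{16(d+1)^2},\qquad \varrho(\tilde\theta(x),\theta(x))\le\eta_0/2\quad\text{on }\cR'.
\]
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:1}, and let $P'=P_X(\cdot\mid\cR)$. We obtain runs with input law $P'$ by rejection. Except with probability $\alpha$, this increases their number by a factor at most $Cd^2/\alpha$. Put $n=\lceil16d/\alpha\rceil$ and $\eta=c\eta_0\alpha/n$, and apply Proposition~\ref{prop:2} under $P'$.

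Draw $n$ more inputs from $P'$. With probability at least $1-n\eta$, the fit $\hat\theta$ has error at most $\eta$ at all of them. Regress $\hat s$ and $\hat\kappa$ on $\psi$, and regress $\hat\mu/\hat\sigma$ on $\psi/\hat\sigma$. Threshold the fitted shape to $\cK$, and call the result $\tilde\theta$.

Let $\cR'$ consist of those $x\in\cR$ for which both regressors lie in their ellipsoids and $|\hat s(x)-\tilde s(x)|\le1$. By Lemma~\ref{lem:ls}(ii), the ellipsoid conditions imply
\[
|\tilde s-s|+|\tilde\kappa-\kappa|\le C\eta\sqrt n,\qquad |\tilde\mu-\mu|\le C\eta\sqrt n\,\hat\sigma.
\]
The last condition in the definition of $\cR'$ then gives $\hat\sigma\le C\sigma$, which proves the error bound. With probability at least $1-2\alpha$, each ellipsoid misses $P'$-probability at most $1/8$. Inside both, the last condition can fail only where $\hat\theta$ has error above $\eta$. Thus $P'(\cR')\ge3/4-\eta\ge1/2$.
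\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $F(\vartheta,a)=(F_{\tau_j}(\vartheta,a_j))_{j\le r}$ and $a_\kappa=m(0,0,\kappa)$. By Lemma~\ref{lem:exp} and \eqref{eq:slope}, the matrix $\partial_\vartheta F((0,0,\kappa),a_\kappa)$ is injective. Let $J_\kappa$ be its pseudo-inverse. By uniform continuity, there is a constant $\eta_0<1/2$ such that, in operator norm,
\begin{equation}\label{eq:local}
\|I-J_\kappa\,\partial_\vartheta F(\vartheta,a_\kappa)\|\le\tfrac16
\quad\text{on}\quad
\mathcal N_\kappa=\{\vartheta\in\Theta:|\vartheta-(0,0,\kappa)|_\infty\le\eta_0\}
\end{equation}
for every $\kappa\in\cK$. We use one third of the runs for each of the following steps.

\emph{Covering.} Put $N_1=\lceil16(d+1)^2\log N\rceil$ and $\alpha'=\alpha/(6N_1)$. Let $n_*\ge1/\alpha'$ be a polynomial number of runs sufficient for Lemma~\ref{lem:region} at level $\alpha'$. Form $N_1$ batches of size $n_b=\lfloor N/(3N_1)\rfloor$.

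For each batch, apply Lemma~\ref{lem:region} to the first $n_*$ runs whose inputs are not yet covered. These runs obey \eqref{eq:model} with a conditional input law. Add the new region to the covered set, and use the new fit on the part just added. Stop if a batch has fewer than $n_*$ such runs. When the uncovered probability is at least $2n_*/n_b$, Chebyshev's inequality bounds the probability of stopping by $2\alpha'$.

With probability at least $1-\alpha/2$, we therefore obtain a set $\cU$ and a function $\tilde\theta$ with $\varrho(\tilde\theta,\theta)\le\eta_0/2$ on $\cU$, and
\[
P_X(\cU^c)\le\max\{1/N,2n_*/n_b\}\le N^{-1/2}.
\]
The last inequality holds for $\beta$ large, because $n_*N_1$ is polynomial in $d$, $1/\alpha$ and $\log N$. We condition on such an outcome.

\emph{Refinement.} On $\cU$, the standardized response $\tilde Y=(Y-\tilde\mu)/\tilde\sigma$ has parameter
\[
\vartheta=\bigl((\mu-\tilde\mu)/\tilde\sigma,\ s-\tilde s,\ \kappa\bigr)\in\mathcal N_{\tilde\kappa}.
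\]
Each component of $\one_\cU\vartheta$ is linear in the vector $v=\one_\cU(\psi/\tilde\sigma,\tilde\mu/\tilde\sigma,\psi,\tilde s)\in\Rr^{2d+2}$.

Start with $\vartheta_0=(0,0,\tilde\kappa)$. At step $l$, use $2^l$ new runs to regress on $v$ each component of
\[
y=\one_\cU\Bigl[\vartheta_{l-1}+J_{\tilde\kappa}\Bigl(\bigl(\varphi_j(\tilde Y-a_{\tilde\kappa,j})\bigr)_{j\le r}-F(\vartheta_{l-1},a_{\tilde\kappa})\Bigr)\Bigr].
\]
Threshold the prediction at $x$ to the box $\mathcal N_{\tilde\kappa(x)}$, and call it $\vartheta_l(x)$.

The conditional variance of $y$ is at most $C$. By \eqref{eq:local}, on $\cU$,
\[
|\E[y\mid X]-\vartheta|\le|\vartheta_{l-1}-\vartheta|/6.
\]
Thresholding does not increase the error of any component, and leaves that error below one. Thus Lemma~\ref{lem:ls}(iii) shows that $r_l=\E\int_\cU|\vartheta_l-\vartheta|^2dP_X$ satisfies
\[
r_l\le r_{l-1}/4+Cd\,2^{-l}.
\]
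By induction, $r_l\le Cd\,2^{-l}$. The last step allowed by the budget has $r_l\le Cd/N$. Let $\hat\theta$ be this iterate in the original units.

\emph{Return to expansions.} Use the remaining inputs to regress $\one_\cU\hat s$ and $\one_\cU\hat\kappa$ on $\one_\cU\psi$, and $\one_\cU\hat\mu/\tilde\sigma$ on $\one_\cU\psi/\tilde\sigma$. Let $\bar\theta$ denote the fitted expansions, with the shape thresholded. Apply Lemma~\ref{lem:ls}(iii) with the true coefficients and $S_0=0$. Since $\tilde\sigma\le2\sigma$ on $\cU$, it gives
\[
\E\int_\cU\bar\varrho(\bar\theta,\theta)^2\,dP_X\le Cd/N.
\]
Markov's inequality, the Cauchy--Schwarz inequality and \eqref{eq:W} now give $\varepsilon\le C\sqrt{d/(\alpha N)}+N^{-1/2}$, outside a further event of probability $\alpha/2$.

Each step uses linear algebra of polynomial size or a search over a polynomial grid. A recursively defined function is evaluated by one pass through its updates. The total cost is therefore at most $N^\beta$, after increasing $\beta$ if necessary.
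\end{proof}

\subsection{Comparison of designs}

\begin{proof}[Proof of Theorem~\ref{thm:rep}(i)]
We use Assouad's method \cite{Tsy}. Let $X$ be uniform on $d$ real points $x_j$, and let $V$ contain the polynomials of degree below $d$. Take $s=0$, the logistic shape $\kappa=(0,0)$, and $\mu(x_j)=\eta\omega_j$. Here $\omega$ is uniform on $\{-1,1\}^d$ and $\eta^2=d/(8N)$.

The logistic log-density has second derivative at least $-1/2$. The Kullback--Leibler divergence between its two shifts is therefore at most $\eta^2$. Let $N_j$ count the runs at $x_j$. By the chain rule, the divergence between the laws of the whole experiment before and after flipping $\omega_j$ is at most $\eta^2\E_\omega N_j$. By the Pinsker and Jensen inequalities, the total variation distance, averaged over $j$ and $\omega$, is at most $\sqrt{\eta^2N/(2d)}=1/4$.

Guess $\omega_j$ by the sign of the emulated mean at $x_j$. The expected fraction of wrong guesses is at least $3/8$. For some $\omega$, this fraction is thus at least $1/8$ with probability at least $1/4$. A wrong guess implies $W_2\ge\eta$ at that point, and the logistic standard deviation is below $2$. On this event, $\varepsilon\ge\eta/16$.
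\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}(ii)]
We combine sample compression \cite{LW} with minimum-distance selection \cite{DL}. We may assume that $d\log N\le cN$. Split the runs into two halves of size $n=\lfloor N/2\rfloor$.

\emph{A list of candidates.} A candidate is specified by three subsets $I_0,I_1,I_2$ of the first half, each of size at most $d$, and by $O(d)$ numbers from the grid $N^{-5}\mathbb Z\cap[-N,N]$. Let $\mu_0\in V$ interpolate the responses on $I_0$. On $I_1$, let $\tilde s$ interpolate $\log|Y_i-\mu_0(X_i)|$ plus grid values, and let $\tilde\kappa$ interpolate grid vectors. On $I_2$, let $\tilde\mu$ interpolate $Y_i-e^{\tilde s(X_i)}z_i$, with $z_i$ in the grid. Use minimum-norm interpolants, threshold the shape, and discard undefined candidates. There are at most $N^{Cd}$ specifications.

Every finite family of vectors contains a basis of its span in which all its members have coordinates in $[-1,1]$: take a basis of maximal volume \cite{AK}. Let $I_0$ index such a basis for the vectors $\psi(X_i)/\sigma(X_i)$. Among the indices outside $I_0$, choose such bases $I_1$ for $\psi(X_i)$ and $I_2$ for $\psi(X_i)/\sigma(X_i)$. These choices depend only on the inputs. With probability at least $1-C/N$, all $|Z_i|\le N$ and
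\[
N^{-2}\le|Y_i-\mu_0(X_i)|/\sigma(X_i)\le(d+1)N\qquad(i\notin I_0).
\]
Rounding the correct values to the grid gives errors at most $CdN^{-5}$ in $\tilde s$ and $\tilde\kappa$ at all inputs outside $I_0$. It then gives $|\tilde\mu-\mu|/\sigma\le Cd^2N^{-4}$ there. This candidate has $\varrho\le1/N$ at all those inputs.

For a fixed specification, the candidate depends on at most $3d$ runs. The event that its set $\{\varrho>1/N\}$ has probability above $\eta$, yet contains none of the other inputs, has probability at most $(1-\eta)^{n-3d}$. Take $\eta=Cd\log N/N$ and apply a union bound. With probability at least $1-C/N$, some candidate $\theta^*$ satisfies
\begin{equation}\label{eq:cand}
\int\bar\varrho(\theta^*,\theta)\,dP_X\le Cd\log N/N.
\end{equation}

\emph{Tests.} For all $\theta,\theta'\in\Theta$, there is a function $f$ with $|f|\le1$ and Lipschitz constant at most $1/\sigma$ such that
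\begin{equation}\label{eq:test}
\int f\,d(P_\theta-P_{\theta'})\ge c\bar\varrho(\theta',\theta).
\end{equation}
Otherwise, there are $\theta_i=(0,0,\kappa_i)$ and $\theta_i'\ne\theta_i$ whose bounded Lipschitz distance is $o(\bar\varrho(\theta_i',\theta_i))$. By compactness of $\cK$, convergence of types and injectivity, both sequences converge to the same point along a subsequence. Along a further subsequence, their normalized differences converge to a unit direction. The corresponding derivative satisfies $\int f'(Q)\dot Q\,du=0$ whenever $f'$ is continuous and compactly supported. Since $Q$ is strictly increasing, $\dot Q=0$. This contradicts admissibility.

\emph{Selection.} For candidates $\theta^i,\theta^j$, apply \eqref{eq:test} at each $x$, using the larger of their two scales. Choosing from a countable dense family in standardized units gives measurable tests $f_{ij}(x,y)=-f_{ji}(x,y)$. Put
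\[
D_{ij}=\E\Bigl[f_{ij}(X,Y)-\int f_{ij}(X,y)\,dP_{\theta^i(X)}(y)\Bigr].
\]
Then $|D_{ij}+D_{ji}|\ge c\int\bar\varrho(\theta^i,\theta^j)\,dP_X$. For the candidate in \eqref{eq:cand}, the Lipschitz bound gives $\max_j|D_{*j}|\le Cd\log N/N$.

Estimate each $D_{ij}$ by its average $\hat D_{ij}$ over the second half, and select an index $i$ minimizing $\max_j|\hat D_{ij}|$. By Hoeffding's inequality and a union bound, all these estimates have error at most $C\sqrt{d\log N/N}$, except with probability $1/N$. Both $|D_{i*}|$ and $|D_{*i}|$ are then at most $C\sqrt{d\log N/N}$. The conclusion follows from \eqref{eq:cand}, \eqref{eq:W} and $\varepsilon\le1$.
\end{proof}

\begingroup
\renewcommand{\refname}{References (continued)}
\endgroup

\end{document}
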